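# Arrival-Intensity and Service-Order Control in Heavy Traffic: When the Whole Patience Distribution Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arrival-intensity control problem of Xie and Yin for a critically loaded single-server queue when the manager also chooses the order of service. Service is nonpreemptive with finite variance. Patience times are unobserved and have a fixed distribution $F$ with a bounded continuous hazard rate $h$. The discounted cost consists of an intensity cost and an idleness penalty. Under first-in-first-out (FIFO) service, the heavy-traffic limit depends on $F$ only through $\theta=h(0)$. We prove that the optimal cost over all nonanticipating policies converges instead to the value of a convex diffusion control problem in which customers can be held in reserve while they age. FIFO is asymptotically optimal if and only if $1-F(t)\le e^{-\theta t}$ for all $t$. If $h$ is nonincreasing, last-in-first-out (LIFO) service is asymptotically optimal. For a constant intensity and an empty initial system, we compute the limiting LIFO cost from a quadratic Volterra equation. As a function of the discount rate, this cost determines $F$.

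**Keywords:** Arrival-intensity control, Customer abandonment, Service order, Heavy traffic, Asymptotic optimality

**MSC Classification:** (Primary) 60K25, 93E20, (Secondary) 90B22

## 1 Introduction

This paper concerns a single-server queue with impatient customers in which both the arrival intensity and the service order are controlled. The objective is that of Xie and Yin [1], which weighs an operating cost against the cost of an idle server. We identify the best performance attainable in heavy traffic and determine exactly when service in order of arrival attains it.

### 1.1 Motivation

In a critically loaded queue with arrival rate of order $n$, about $\sqrt n$ customers wait. Under FIFO each waits for a time of order $n^{-1/2}$, so only the hazard rate $\theta$ at age zero matters. This is why the diffusion in [1] is one-dimensional, with abandonment drift $-\theta X$.

The queue as a whole, however, fluctuates on a time scale of order one. By letting new arrivals overtake, a manager can keep the *same* $\sqrt n$ customers waiting for that long. In the cost structure of [1], waiting work is what protects the server from idleness. Over a time $t$, a fraction $e^{-\theta t}$ of that work survives under FIFO, whereas a fraction $1-F(t)$ survives if it is held back. Holding work back is risky, because a downward fluctuation may call for it at an unfavorable age. The whole age profile of the queue therefore enters the control problem.

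### 1.2 Contributions

All results assume the conditions of Section 2. These are finite-variance nonpreemptive service, a fixed unobserved patience law with bounded continuous hazard rate, and either the intensity cost of [1] or a constant intensity.

First, we formulate an age-structured diffusion control problem (DCP) and prove that its value is the limit of the values of the queueing control problems (QCP). The lower bound covers all nonanticipating policies, including those that idle deliberately or use the service requirements of waiting customers. Non-idling policies attain it (Theorems 5 and 6).

Second, we prove that FIFO is asymptotically optimal if and only if $1-F(t)\le e^{-\theta t}$ for all $t$. If this inequality fails at a single point, FIFO loses a nonvanishing amount from every initial state, however the intensity is controlled (Theorem 4 and Corollary 7).

Third, we prove that LIFO is asymptotically optimal when the hazard rate is nonincreasing (Theorem 8).

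Finally, for a constant intensity and an empty initial system, we find the limiting LIFO cost and show that, as a function of the discount rate, it determines $F$ (Theorem 9). Thus the familiar insensitivity to everything but $F'(0)$ can fail completely under optimal scheduling. The ratio of the FIFO cost to the optimal cost can be arbitrarily large (Example 2).

### 1.3 Literature Review

Diffusion limits for FIFO queues with general patience were obtained by Ward and Glynn [3] and, with state-dependent intensities, by Lee and Weerasinghe [2]. Dai and He [4] established the role of $F'(0)$ for many servers. Xie and Yin [1] solved the FIFO diffusion control problem and proved asymptotic optimality among convergent feedback controls.

Reed and Ward [5] bring the whole patience law into the limit by shrinking patience to the scale of a FIFO wait. That scaling underlies the multiclass scheduling models of [6, 7], which use FIFO within each class. Here patience is not rescaled, and the dependence on $F$ comes from the service order.

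The closest work is that of Bassamboo and Randhawa [8], extended in [9]. They show that customers become differentiated as they wait, and they optimize the service order in an overloaded stationary fluid model. The idea of deliberately aging part of the queue is theirs. At critical load the fluid queue is zero, so the question has to be posed at the diffusion scale, where it is dynamic and stochastic.

The advantage of LIFO under shape conditions on deadlines is classical [10], so the form of Theorem 8 is expected. LIFO has also been studied in heavy traffic without abandonment [11] and at fluid scale with abandonment [12]. The class of distributions in our FIFO criterion appears in reliability theory [13]. Our lower bound follows the general weak-convergence approach of [14], and Theorem 9 starts from the classical branching decomposition of a busy period [15]. We are not aware of an earlier version of the DCP, of the FIFO criterion, or of the LIFO limit.

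### 1.4 Organization

Section 2 gives the model. Section 3 introduces the DCP and the FIFO criterion. Section 4 connects the DCP with the queue, Section 5 treats LIFO, and Section 6 concludes. Proofs are in Appendices A–E.

**Notation.** We write $\|y\|_T=\sup_{t\le T}|y(t)|$, $y^-=\max(-y,0)$, and $\Rightarrow$ for weak convergence. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $n\to\infty$, uniformly on the time interval considered. Constants $c$ do not depend on $n$ and may change between lines. The Laplace transform of $g$ is $\hat g$.

## 2 Stochastic Model

### 2.1 Basic Model

Fix $x\ge0$. In the $n$th system, $\lfloor x\sqrt n\rfloor$ customers arrive at time zero. Later customers arrive with predictable intensity $n-\sqrt n\,u_n(t)$. Customer $j$ arrives at $t_j$, needs service time $v_j/n$, and abandons at $t_j+d_j$ unless service has begun. Service is nonpreemptive.

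**Assumption 1.** The pairs $(v_j,d_j)$ are i.i.d. with independent components, and each pair is independent of the history preceding its arrival. We have $v_j>0$, $\mathbb Ev_j=1$ and $\sigma^2:=\mathbb Ev_j^2<\infty$. The patience law satisfies
$$\bar F(t):=1-F(t)=\exp\Big(-\int_0^th(s)\,ds\Big),$$
where $h\ge0$ is bounded and continuous.

Put $\theta=h(0)$, $\bar h=\sup h$ and $f=h\bar F$.

A *policy* chooses $u_n(t)\in U$, with $u_n(t)\le\sqrt n$, and decides whom to serve. It may randomize, idle, and use the entire past, including the service requirements of all customers who have arrived. It learns about $d_j$ only by observing whether customer $j$ has abandoned. Hence a waiting customer abandons with intensity $h(t-t_j)$.

**Assumption 2.** One of the following holds.

- **(I)** $U=[0,\infty)$, and the cost $C\in C^2[0,\infty)$ is strictly decreasing with $C''>0$ and $C(\infty)=0$.
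- **(II)** $U=\{u_0\}$ for some $u_0\in\mathbb R$, and $C=0$.

Case (I) uses the limiting control set and cost of [1]. Case (II) is the $M/G/1+G$ queue with fixed arrival rate. We write $\underline u=\min U$.

### 2.2 QCP Formulation

Customer $j$ carries scaled work $w_j=v_j/\sqrt n$. Let $X_n$ be the scaled work present, including the residual service. Let $R_n$ be the cumulative scaled work that has abandoned, and let $L_n$ be $\sqrt n$ times the cumulative idle time. Then
$$X_n(t)=x+\xi_n(t)-\int_0^tu_n\,ds-R_n(t)+L_n(t),\tag{1}$$
where
$$\xi_n(t)=\sum_{t_j\le t}w_j-x-\int_0^t(\sqrt n-u_n)\,ds .$$
For fixed $\alpha,p>0$, the cost of a policy is
$$J_n=\mathbb E\int_0^\infty e^{-\alpha t}\big(C(u_n(t))\,dt+p\,dL_n(t)\big).$$
Let $V_n(x)$ be its infimum over all policies. Let $V_n^{\rm FIFO}(x)$ and $V_n^{\rm LIFO}(x)$ be the infima over policies with the indicated service order. LIFO is always taken to be non-idling.

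### 2.3 Preliminary Estimates

Fix $T$ and let $\kappa_n=\max_{t_j\le T}w_j$. For predictable weights $\gamma_j(t)$, define the martingale
$$M_n^\gamma(t)=\sum_jw_j\Big[\gamma_j(t_j+d_j)1_{\{j\text{ abandons by }t\}}-\int_0^t\gamma_j(s)h(s-t_j)1_{\{j\text{ waits at }s\}}ds\Big].$$
Write $M_n$ when $\gamma\equiv1$. Then $R_n=\int_0^\cdot a_n\,ds+M_n$, where $a_n(t)=\sum_{j\text{ waiting}}w_jh(t-t_j)$.

**Lemma 1.**

(i) Suppose $\sup_n\mathbb EL_n(T)<\infty$. Then $\mathbb E\|X_n\|_T$, $\mathbb E\int_0^T|u_n|\,dt$ and $\mathbb E\|\xi_n\|_T^2$ are bounded, and $\xi_n\Rightarrow\sigma W$ on $[0,T]$ for a standard Brownian motion $W$. Moreover, $\kappa_n=o_P(1)$, and $M_n^\gamma=o_P(1)$ for uniformly bounded weights.

(ii) For non-idling policies with uniformly bounded $u_n$, we have $\mathbb EL_n(t)^2\le c(1+t)^4$ for all $t$.

## 3 Diffusion Control Problem (DCP)

### 3.1 Problem Formulation

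Let $(\mathcal F_t)$ be the augmented filtration of $W$. A *reserve plan* $m$ consists of deterministic dates $0=s_0<\dots<s_N$ and integrable $\mathcal F_{s_k}$-measurable variables $m_{ik}$, $0\le i\le k\le N$, with
$$m_{ii}\ge m_{i,i+1}\ge\dots\ge m_{iN}=0 .$$
The amount $m_{ii}$ is set aside at $s_i$. The part $m_{i,k-1}-m_{ik}$ is recalled at $s_k$, and a fraction $\bar F(s_k-s_i)$ of it has survived. The net flow out of the reserve is therefore
$$\Gamma^m(t)=-\sum_{s_i\le t}m_{ii}+\sum_{i<k,\ s_k\le t}\bar F(s_k-s_i)(m_{i,k-1}-m_{ik}).$$

Let $u$ be a progressively measurable, locally integrable process with values in $U$. The work outside the reserve is the solution of the reflection problem
$$Y(t)=\varphi(t)-\theta\int_0^tY\,ds+L(t)\ge0,\qquad \varphi(t)=x+\sigma W(t)-\int_0^tu\,ds+\Gamma^m(t).\tag{2}$$
Here $L$ is nondecreasing, $L(0-)=0$, and $dL$ is carried by $\{Y=0\}$. Define
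$$J(x,u,m)=\mathbb E\int_{[0,\infty)}e^{-\alpha t}\big(C(u(t))\,dt+p\,dL(t)\big),$$
$$V_F(x)=\inf_{u,m}J(x,u,m),\qquad V(x)=\inf_uJ(x,u,0).$$
In case (I) with $\theta>0$, $V$ is the value function of [1].

Multiplying (2) by $e^{\theta t}$ reduces it to the ordinary Skorokhod problem. With $\varphi(0-)=0$, put
$$Z(t)=\int_{[0,t]}e^{\theta s}d\varphi(s),\qquad \Lambda(t)=\sup_{s\le t}Z(s)^-,\qquad\beta=\alpha+\theta .$$
Then $Y=e^{-\theta t}(Z+\Lambda)$, and
$$L(t)=e^{-\theta t}\Lambda(t)+\theta\int_0^te^{-\theta s}\Lambda\,ds,\qquad \int_{[0,\infty)} e^{-\alpha t}dL=\beta\int_0^\infty e^{-\beta t}\Lambda\,dt.\tag{3}$$
We write $L=\mathcal L(\varphi)$. By (3), $\mathcal L$ is convex, and it is Lipschitz in the uniform norm on bounded intervals. In particular, the DCP is a convex problem.

The next deterministic lemma compares regulators.

**Lemma 2.** On $[0,T]$, let $y=\varphi-\theta\int_0^\cdot y+\ell$ and $y'=\varphi'-\theta\int_0^\cdot y'+\ell'$. Assume all functions are càdlàg, and $\ell,\ell'$ are nondecreasing with $\ell(0-)=\ell'(0-)=0$. Suppose that, for some $\varepsilon\ge0$, $d\ell$ is carried by $\{y\le\varepsilon\}$, $y'\ge-\varepsilon$, and $\varphi-\varphi'\ge-\varepsilon$. Then
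$$\ell(t)\le\ell'(t)+3\varepsilon+\theta\int_0^t(\varphi-\varphi'+3\varepsilon)\,ds .$$

### 3.2 When the Reserve Has Value

We use the following solution of the problem without a reserve.

**Proposition 3** ([1], Theorems 2 and 4). In case (I) with $\theta>0$, the function $V\in C^2[0,\infty)$ is bounded and convex, with $V'<0$ and $V'(0)=-p$. It solves
$$\tfrac{\sigma^2}2V''-C^*(V')-\theta yV'-\alpha V=0,\qquad C^*(z)=\sup_{u\ge0}\{uz-C(u)\},$$
and the feedback $u^*(y)=(C^*)'(V'(y))$ is optimal.

This feedback is nonnegative, nondecreasing and locally Lipschitz, so its state equation has a strong solution.

**Theorem 4.** Under Assumptions 1 and 2, if
$$\bar F(t)\le e^{-\theta t}\quad\text{for all }t\ge0,\tag{4}$$
then $V_F=V$. If (4) fails, then $V_F(x)<V(x)$ for every $x\ge0$.

**Example 1.** Condition (4) holds if $h$ is nondecreasing or if $\theta=0$. It also holds for $h(t)=\theta(1+\sin t)$, although this hazard rate repeatedly falls to zero. It fails for every nondegenerate finite mixture of exponential distributions.

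## 4 Asymptotic Optimality

**Theorem 5** (Asymptotic lower bound). Under Assumptions 1 and 2,
$$\liminf_nV_n(x)\ge V_F(x),\qquad\liminf_nV_n^{\rm FIFO}(x)\ge V(x).$$

We now translate controls of the DCP into queueing policies. Call $(u,m)$ *elementary* if two conditions hold:

- $u$ is a left-continuous step process on a finite deterministic grid and equals $\underline u$ after the last grid point.
- Each step value, and each $m_{ik}$, is a bounded continuous function of finitely many values of $W$ observed by the time it is chosen.

Replacing $W$ by the observable process $\xi_n/\sigma$ gives $u_n$ and $m^n$. The associated *reserve policy* uses this intensity and keeps a main line and a reserve.

1. The first $\lfloor\sqrt n\,m^n_{ii}\rfloor$ arrivals in $(s_i,s_{i+1})$ form batch $i$. They are numbered and placed in the reserve. All other customers join the main line.
2. At $s_k$, the members of batch $i<k$ who are still in reserve and have numbers above $\lfloor\sqrt n\,m^n_{ik}\rfloor$ join the main line.
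3. The main line is served in order of joining. When it is empty, a free server takes a customer from the reserve, if there is one.

This policy never idles while a customer waits. For $m=0$ it is FIFO.

**Theorem 6** (Asymptotic optimality). Under Assumptions 1 and 2,
$$\lim_nV_n(x)=V_F(x),\qquad\lim_nV_n^{\rm FIFO}(x)=V(x),$$
and there is a sequence of reserve policies whose costs converge to $V_F(x)$.

Combining Theorems 4 and 6 gives the criterion.

**Corollary 7.** Under Assumptions 1 and 2, and for any $x\ge0$, we have $V_n^{\rm FIFO}(x)-V_n(x)\to0$ if and only if (4) holds.

## 5 Last-In-First-Out Service

**Theorem 8.** Under Assumptions 1 and 2, if $h$ is nonincreasing, then $V_n^{\rm LIFO}(x)\to V_F(x)$ for every $x\ge0$.

The next theorem needs no monotonicity of $h$. Put $\eta=\sigma^2/2$.

**Theorem 9.** Suppose that Assumption 1 and case (II) hold and that $x=0$.

(i) There is exactly one nonnegative, nonincreasing, right-continuous function $G$ on $(0,\infty)$, integrable near zero, such that
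$$\int_0^tG(t-s)\rho(s)\,ds=1\ \text{ for a.e. }t>0,\qquad \rho(t):=u_0+\eta\Big(\bar F(t)G(t)+\int_0^tfG\,ds\Big).\tag{5}$$

(ii) Under LIFO, $\mathbb EL_n(t)\to\int_0^t\rho\,ds$ for all $t$, and $J_n\to p\hat\rho(\alpha)$.

(iii) For fixed $p,\sigma,u_0$, the function $\alpha\mapsto p\hat\rho(\alpha)$ determines $F$.

If $h$ is nonincreasing, Theorems 8 and 9 give $V_F(0)=p\hat\rho(\alpha)$. Distinct patience laws in this class therefore never have the same optimal value at all discount rates.

Equation (5) has a useful transformed version. Define a measure $\Pi$ on $(0,\infty]$ by $\Pi(t,\infty]=G(t)$, and let
$$\Phi(\lambda)=\lambda\hat G(\lambda)=\int(1-e^{-\lambda s})\,\Pi(ds),\qquad D(\lambda)=\int e^{-\lambda s}F(s)\,\Pi(ds).$$
Fubini's theorem gives $\lambda\hat\rho=u_0+\eta\Phi+\eta D$. Hence (5) is equivalent to $\hat\rho=1/\Phi$, that is,
$$\Phi(\lambda)\big(u_0+\eta\Phi(\lambda)+\eta D(\lambda)\big)=\lambda.\tag{6}$$

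**Example 2.** Let $\Phi_0(\lambda)$ be the positive root of $\eta z^2+u_0z=\lambda$. Then $p/\Phi_0(\alpha)$ is the limiting cost without abandonment, and (6) gives $\Phi\le\Phi_0$.

Fix $\theta>0$ and take $F(t)=(\theta/\gamma)(1-e^{-\gamma t})$ with $\gamma>\theta$, so that some customers never abandon. The hazard rate decreases from $\theta$, and
$$D(\alpha)\le(\theta/\gamma)\Phi(\gamma)=O(\gamma^{-1/2}).$$
Thus $V_F(0)\to p/\Phi_0(\alpha)$ as $\gamma\to\infty$. In this limit, scheduling removes the entire cost of abandonment.

The FIFO value depends only on $\theta$, so it equals the optimal value for exponential patience. In that case (6) reads $\Phi(\lambda)(u_0+\eta\Phi(\lambda+\theta))=\lambda$. Using this at $\lambda=\alpha$ and at $\lambda=\alpha+\theta$ gives
$$V(0)\ge\frac p\alpha\Big(u_0+\frac{\eta(\alpha+\theta)}{|u_0|+\eta\Phi_0(\alpha+2\theta)}\Big).$$
The right side is of order $\sqrt\theta$ as $\theta\to\infty$. Hence $V(0)/V_F(0)$ is unbounded over patience laws.

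## 6 Conclusions

The one-dimensional model of [1] describes the best performance of the queue exactly when (4) holds. Otherwise the optimum is strictly smaller and is given by the age-structured DCP.

We have identified an asymptotically optimal service order under (4) and under a nonincreasing hazard rate. For the remaining distributions we characterize the limit and construct policies attaining it, but we do not solve the DCP in closed form. The criterion contains no charge for long individual waits. Age-dependent holding costs and many-server systems are natural next problems.

## Appendix A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For large $n$ the intensity is at most $2n$. The process $\xi_n$ is a square-integrable martingale, $\xi_n(0)\to0$ in $L^2$, and
$$\langle\xi_n\rangle(t)=\sigma^2\int_0^t(1-u_n/\sqrt n)\,ds .$$
Since $X_n,R_n\ge0$, equation (1) gives
$$\int_0^Tu_n\,dt\le x+\xi_n(T)+L_n(T),\qquad\|X_n\|_T\le x+\|\xi_n\|_T+|\underline u|T+L_n(T).$$
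Together with $u_n\ge\underline u$ and Doob's inequality, these prove the moment bounds in (i) and show that $\langle\xi_n\rangle(t)\to\sigma^2t$.

Finiteness of $\mathbb Ev_j^2$ gives $\kappa_n=o_P(1)$ and the Lindeberg condition. The martingale functional central limit theorem [16, Chapter VIII] yields $\xi_n\Rightarrow\sigma W$. Finally, $\langle M_n^\gamma\rangle(T)\le c\kappa_n\|X_n\|_T=o_P(1)$, so Lenglart's inequality applies.

For (ii), apply (1) from the last time the system was empty, or from time zero if there is none. This gives $\|X_n\|_t\le x+2\|\xi_n\|_t+|\underline u|t$. Also,
$$\mathbb EM_n(t)^2\le\bar ht\,\mathbb E\sum_{t_j\le t}w_j^2\le c(1+t)^2 .$$
By (1), $L_n(t)\le(1+\bar ht)\|X_n\|_t+\|\xi_n\|_t+ct+|M_n(t)|$, which proves (ii). ∎

**Proof of Lemma 2.** Let $\tilde\ell$ be the right side of the asserted inequality, with $\tilde\ell(0-)=0$. It is nondecreasing. The function $\tilde y=y'+\varphi-\varphi'+3\varepsilon$ satisfies $\tilde y\ge\varepsilon$ and $\tilde y=\varphi-\theta\int\tilde y+\tilde\ell$.

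Thus $z=y-\tilde y=-\theta\int z+\ell-\tilde\ell$ has bounded variation, and $d\ell$ does not charge $\{z>0\}$. By convexity of the positive part,
$$z(t)^+\le\int_{[0,t]}1_{\{z(s)>0\}}\,dz(s)\le0 .$$
Hence $\ell-\tilde\ell=z+\theta\int z\le0$. ∎

## Appendix B Proof of Theorem 4

The contribution of a plan to $Z(t)$ is
$$\sum_{s_i\le t}e^{\theta s_i}\Big[-m_{ii}+\sum_{k>i,\ s_k\le t}e^{\theta(s_k-s_i)}\bar F(s_k-s_i)(m_{i,k-1}-m_{ik})\Big].$$
Under (4) this is nonpositive. By (3), $J(x,u,m)\ge J(x,u,0)$, so $V_F=V$.

Now suppose that $g:=e^{\theta a}\bar F(a)>1$ for some $a>0$. Then $\theta>0$. Let $u^*$ be the feedback of Proposition 3 in case (I), and let $u^*\equiv u_0$ in case (II). Let $X^*$ be the corresponding state without a reserve, and put $b(y)=u^*(y)+\theta y\ge\underline u$.

*Step 1: an early hit of zero is unlikely.* Let $\tau_0$ be the hitting time of zero by $X^*$, and let $\psi(y)=\mathbb E_ye^{-\beta\tau_0}$. Then $\psi$ is positive and nonincreasing, and
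$$\tfrac{\sigma^2}2\psi''=b\psi'+\beta\psi,\qquad\psi(0)=1,\qquad\psi(\infty)=0.\tag{7}$$
In case (II) these are standard properties of the Ornstein–Uhlenbeck process. In case (I), differentiating the equation in Proposition 3 shows that $-V'/p$ is a bounded solution of the differential equation in (7), equal to $1$ at zero. Itô's formula identifies it with $\psi$. It vanishes at infinity because $V$ is bounded and convex.

The function $r=-\psi'/\psi\ge0$ satisfies
$$r'=r^2+\tfrac2{\sigma^2}(br-\beta)\ge r^2+\tfrac2{\sigma^2}(\underline ur-\beta).$$
If $r$ exceeded the positive root $r_0$ of the last polynomial, it would blow up at a finite point. Hence $r\le r_0$.

The generator of $X^*$ applied to $\psi^2$ equals $(2\beta+\sigma^2r^2)\psi^2$. With $\lambda=2\beta+\sigma^2r_0^2$, the process $e^{-\lambda t}\psi(X^*(t))^2$ stopped at $\tau_0$ is therefore a bounded supermartingale. It follows that
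$$\mathbb P_y(\tau_0\le a)\le e^{\lambda a}\psi(y)^2.\tag{8}$$

*Step 2: an improving plan.* Choose $y_0$ so that $ge^{\lambda a}\psi(y_0)<g-1$. The event $E=\{X^*(1)\ge y_0\}$ has positive probability, since the noise is nondegenerate and $b$ is locally bounded.

Keep the control process $u(t)=u^*(X^*(t))$. On $E$, set aside $\varepsilon$ at time $1$ and recall it at time $1+a$. This changes $Z$ into
$$Z^\varepsilon=Z+\varepsilon e^\theta1_E\big(-1_{[1,1+a)}+(g-1)1_{[1+a,\infty)}\big).$$
Let $\tau$ be the first zero of $X^*$ after time $1$. On $E$, the following hold almost surely.

- If $t<\tau$, then $\Lambda^\varepsilon(t)=\Lambda(t)$ for small $\varepsilon$.
- If $1+a<\tau<t$, then $\Lambda(t)>\Lambda(1)$, because the regulator increases immediately after $\tau$. Hence $\Lambda^\varepsilon(t)=\Lambda(t)-\varepsilon e^\theta(g-1)$ for small $\varepsilon$.
- In all cases, $\Lambda^\varepsilon(t)-\Lambda(t)\le\varepsilon e^\theta$.

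Apply Fatou's lemma in (3), followed by the Markov property and (8). Writing $J^\varepsilon$ for the new cost and $\psi_1=\psi(X^*(1))$, we obtain
$$\limsup_{\varepsilon\downarrow0}\frac{J^\varepsilon-V(x)}\varepsilon\le pe^\theta\,\mathbb E\big[1_Ee^{-\beta\tau}\big(g1_{\{\tau\le1+a\}}-(g-1)\big)\big]$$
$$\le pe^{-\alpha}\,\mathbb E\big[1_E\,\psi_1\big(ge^{\lambda a}\psi_1-(g-1)\big)\big]<0 .$$
Thus $V_F(x)<V(x)$. ∎

## Appendix C Proofs from Section 4

Let $J^T$ denote the cost accrued on $[0,T]$. Its idleness part is the expectation of
$$pe^{-\alpha T}L(T)+p\alpha\int_0^Te^{-\alpha t}L\,dt,$$
which is increasing in the path $L$. If a plan ends by time $T$ and $u=\underline u$ afterwards, then (3) gives
$$J\le J^T+c_0e^{-\alpha T},\qquad c_0=J(0,\underline u,0)<\infty.\tag{9}$$
For $K\ge|\underline u|$, replacing $u$ by $u\wedge K$ raises the running cost by at most $C_K/\alpha$. Here $C_K=C(K)$ in case (I) and $C_K=0$ in case (II).

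### C.1 Proof of Theorem 5

Take any sequence of policies and pass to a subsequence along which $J_n$ converges to its lower limit. We may assume this limit is finite, so Lemma 1(i) applies.

Fix $T$, $K$ and a grid $s_k=k\delta$ with $s_N=T$. Let $\omega(\cdot)$ be the modulus of continuity of $h$ on $[0,T]$, and write $\omega=\omega(\delta)$. Norms are taken over $[0,T]$, and $\delta$ is fixed in all $o_P(1)$ terms.

*Step 1: a plan read off from the queue.* Cohort $0$ is the initial batch. Cohort $i\ge1$ consists of the arrivals in $(s_{i-1},s_i]$. For $t\ge s_i$, let $q_i(t)$ be the waiting work of cohort $i$. Its members have hazard rates within $\omega$ of $h(t-s_i)$. By integration by parts and Lemma 1,
$$z_i(t)=e^{-\omega(t-s_i)}q_i(t)/\bar F(t-s_i)$$
is a nonincreasing process plus $o_P(1)$. Hence its running minimum $\underline z_i(t)=\inf_{s_i\le s\le t}z_i(s)$ equals $z_i(t)+o_P(1)$.

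Set $m_{ik}=\underline z_i(s_k)$ for $i\le k<N$, and set $m_{iN}=0$. These variables are adapted, nonincreasing in $k$, and at most $e^{\bar hT}\|X_n\|$. For $t\in[s_k,s_{k+1})$, define
$$P(t)=\sum_{i\le k}m_{ik}\bar F(t-s_i),\qquad b(t)=\sum_{i\le k}m_{ik}f(t-s_i).$$
These are the work in reserve under this plan and its abandonment rate. They satisfy
$$P=-\Gamma^m-\int_0^\cdot b\,ds,\qquad P(t)\le P(s_k)\le X_n(s_k).\tag{10}$$

*Step 2: the plan reproduces the abandonment.* Put $g=(a_n-\theta X_n)-(b-\theta P)$. We claim that
$$\int_0^T|g|\,dt\le\epsilon(\delta)\|X_n\|+o_P(1),\tag{11}$$
where $\epsilon(\delta)$ is deterministic and tends to zero with $\delta$.

Let $t\in[s_k,s_{k+1})$. Customers who arrived after $s_k$ have hazard rates within $\omega$ of $\theta$. The residual service is at most $\kappa_n$. Also, $|q_i(t)-z_i(t)\bar F(t-s_i)|\le\omega Tq_i(t)$. Therefore
$$|g(t)|\le\omega(1+\bar hT)\|X_n\|+\sum_{i\le k}|h(t-s_i)-\theta|\,\bar F(t-s_i)\big(m_{ik}-\underline z_i(t)\big)+o_P(1).$$

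Let $k_0=\lceil\delta^{-1/2}\rceil$. The terms with $k-i<k_0$ sum to at most $\omega(k_0\delta)P(t)\le\omega(k_0\delta)\|X_n\|$. For the other terms, use
$$m_{ik}-\underline z_i(t)\le\underline z_i(s_k)-\underline z_i(s_{k+1}).$$
Integrating in $t$ and telescoping in $k$ bounds their total contribution by
$$\bar h\delta\sum_{i<N-k_0}\underline z_i(s_{i+k_0})\le\frac{\bar h\delta}{k_0}\sum_{i<N-k_0}\ \sum_{k=i+1}^{i+k_0}\underline z_i(s_k)\le\frac{\bar hTe^{\bar hT}}{k_0}\|X_n\| .$$
The first inequality uses monotonicity of $\underline z_i$. The second uses $\sum_{i\le k}z_i(s_k)\le e^{\bar hT}X_n(s_k)$. This proves (11).

*Step 3: comparison of idleness.* Let $u_n^K=u_n\wedge K$, and define
$$\varphi_n=x+\xi_n-\int_0^\cdot u_n^K\,ds+\Gamma^m,\qquad y'(t)=X_n(t)-P(t)+\int_0^te^{-\theta(t-s)}(u_n-u_n^K)\,ds .$$
By (1) and (10),
$$y'=\Big(\varphi_n-\int_0^\cdot g\,ds-M_n\Big)-\theta\int_0^\cdot y'\,ds+L_n .$$
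For $t\in[s_k,s_{k+1})$, the same two relations give
$$y'(t)\ge X_n(t)-X_n(s_k)+(1-\theta\delta)\int_{s_k}^t(u_n-u_n^K)\,ds$$
$$\ge-{\rm osc}_\delta(\xi_n)-\delta\Big(K+\bar h\|X_n\|+\theta\int_0^T|u_n|\,ds\Big)-2\|M_n\|,$$
where ${\rm osc}_\delta$ is the largest oscillation over intervals of length $\delta$.

Apply Lemma 2 with $\ell=\mathcal L(\varphi_n)$ and $\ell'=L_n$. Using (11), we get
$$\mathcal L(\varphi_n)\le L_n+\varepsilon_{n,\delta}+o_P(1)\quad\text{on }[0,T),\tag{12}$$
for nonnegative variables $\varepsilon_{n,\delta}$. Lemma 1 shows that $\lim_{\delta\to0}\limsup_n\mathbb E\varepsilon_{n,\delta}=0$. The bound also holds at $T$, where $\varphi_n$ can only jump upward.

*Step 4: passage to the limit.* The triples $(\xi_n,\int_0^\cdot u_n^K\,ds,m)$ are tight. Let $(\sigma W,\int_0^\cdot u\,ds,m)$ be a subsequential limit. Then $u$ takes values in $U\cap(-\infty,K]$, and $m$ is integrable by Fatou's lemma.

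Let $\mathcal G_t$ be generated by the two limiting paths up to $t$ and by the $m_{ik}$ with $s_k\le t$. The $\xi_n$ are $L^2$-bounded martingales for filtrations to which the triples are adapted. Hence $W$ is a $(\mathcal G_t)$-martingale. By Lévy's theorem it is a $(\mathcal G_t)$-Brownian motion.

The map $\mathcal L$ is continuous. The running cost is lower semicontinuous in the path $\int u\,ds$, because $C$ is convex. Thus (12) and Fatou's lemma give
$$J^T(x,u,m)\le\lim_nJ_n+C_K/\alpha+c\limsup_n\mathbb E\varepsilon_{n,\delta}.$$

Replace $u(t)$ and $m_{ik}$ by their conditional expectations given the whole path of $W$. Increments of $W$ after $t$ are independent of $\mathcal G_t$, so the new controls have $(\mathcal F_t)$-adapted versions. They satisfy the same constraints, and by Jensen's inequality their cost is no larger. Now use (9), and let $\delta\to0$, $K\to\infty$ and $T\to\infty$ in that order. This gives $V_F(x)\le\lim_nJ_n$.

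Under FIFO, every waiting customer has age at most $(\|X_n\|+L_n(T))/\sqrt n$. Hence $a_n-\theta X_n=o_P(1)$. Steps 3 and 4 then apply with $m=0$ and give $V(x)\le\lim_nJ_n$. ∎

### C.2 Proof of Theorem 6

*Step 1: elementary controls suffice.* By (9), we may take $u=\underline u$ after a large time $T\ge s_N$. Replacing $u$ by $u\wedge K$ does not increase $L$ and adds at most $C_K/\alpha$ to the cost.

For such bounded controls and fixed dates, (3) shows that $J$ is Lipschitz in $\mathbb E\int_0^T|u|\,dt+\sum\mathbb E|m_{ik}|$. Approximate $u$ and $m$ in this norm by functions of the required form. Clipping and taking running minima in $k$ restore the constraints. Thus $V_F$ is an infimum over elementary controls, and so is $V$, with $m=0$.

*Step 2: the main line.* Fix an elementary $(u,m)$ and a horizon $T$, and run the reserve policy. Both parts of Lemma 1 apply. Let $Y_n$ be the work in the main line plus the residual service. Define the following cumulative amounts of work:

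- $P_n^+$ is the work placed in the reserve.
- $P_n^-$ is the work that rule 2 would have recalled if the server had never taken anyone from the reserve.
- $E_n$ is the work that the server has taken directly from the reserve.
- $E_n'$ is the part of $P_n^-$ that was taken in this way before its recall date.

Then $E_n'\le E_n$.

No customer waits longer than $\|X_n\|_T/\sqrt n$ in the main line. Those who join it on arrival therefore have hazard rate $\theta+o_P(1)$. Recalled customers wait in it only during $N$ intervals of length $o_P(1)$. By Lemma 1, the work abandoning the main line is $\theta\int_0^\cdot Y_n\,ds+o_P(1)$. Consequently,
$$Y_n=x+\xi_n-\int_0^\cdot u_n\,ds-P_n^++P_n^--E_n'+o_P(1)-\theta\int_0^\cdot Y_n\,ds+(E_n+L_n).\tag{13}$$
The measure $d(E_n+L_n)$ is carried by $\{Y_n\le\kappa_n\}$.

*Step 3: the batches.* Each batch is filled within time $o_P(1)$. The marks of successive arrivals after $s_i$ are i.i.d. Numbering them from $1$, the functional law of large numbers gives, for fixed $a\ge0$ and $\bar r>0$,
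$$\sup_{r\le\bar r}\Big|n^{-1/2}\sum_{j\le r\sqrt n}v_j1_{\{d_j>a\}}-r\bar F(a)\Big|=o_P(1).$$
Use this at $a=0$ and at values of $a$ near $s_k-s_i$. Since $F$ is continuous, the process $\zeta_n=P_n^--P_n^+-\Gamma^{m^n}$ is $o_P(1)$ outside the filling intervals. Inside them it is bounded in probability and is at least $-o_P(1)$, because the queue sets work aside later than the plan does. In particular, $\int_0^T|\zeta_n|\,dt=o_P(1)$.

*Step 4: comparison.* Put $\varphi_n=x+\xi_n-\int_0^\cdot u_n\,ds+\Gamma^{m^n}$, and let $y'$ be its reflection as in (2). Then
$$y'=(\varphi_n-E_n')-\theta\int_0^\cdot y'\,ds+\big(\mathcal L(\varphi_n)+E_n'\big).$$
Lemma 2, applied to this equation and (13), gives $E_n+L_n\le\mathcal L(\varphi_n)+E_n'+o_P(1)$. Since $E_n'\le E_n$,
$$L_n\le\mathcal L(\varphi_n)+o_P(1).\tag{14}$$

By continuous mapping, $\mathcal L(\varphi_n)(t)\Rightarrow L(t)$ and the running costs converge. The idleness cost is $p\alpha\int_0^\infty e^{-\alpha t}\mathbb EL_n(t)\,dt$. Lemma 1(ii) supplies uniform integrability and a dominating function, so $\limsup_nJ_n\le J(x,u,m)$. Theorem 5 and a diagonal argument complete the proof. ∎

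## Appendix D Proof of Theorem 8

Fix a reserve policy $\pi$. Its intensity depends only on past arrival times and service requirements. We can therefore run LIFO with the same intensity on the same customers. We mark the LIFO system by a superscript $\circ$ and suppress $n$. It suffices to prove
$$L^\circ\le L^\pi+o_P(1)\quad\text{on }[0,T].\tag{15}$$
Indeed, LIFO then satisfies (14), and the end of Appendix C.2 applies to it.

Use the grid, cohorts and $\omega$ of Appendix C.1. For $0\le i\le N$, let $O_i(t)$ be the waiting work at $t$ of customers who arrived by $s_i$, and let $a_i(t)$ be its abandonment rate. Put $h_i(t)=h((t-s_i)^+)$. This is nondecreasing in $i$, and $h_N=\theta$. In either system, summation by parts gives
$$\Big|a_i-h_iO_i+\sum_{l<i}(h_{l+1}-h_l)O_l\Big|\le\omega X .$$
Let $\Delta_i=O_i^\pi-O_i^\circ$, $e=\max_i\Delta_i^+$ and $H=\|X^\pi\|_T+\|X^\circ\|_T$. Then
$$a_i^\circ-a_i^\pi\le-h_i\Delta_i+\theta e+\omega H.\tag{16}$$

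The workload difference $\Delta=X^\pi-X^\circ$ satisfies $|\Delta-\Delta_N|\le\kappa_n$ and
$$\Delta=\int_0^\cdot(a_N^\circ-a_N^\pi)\,ds+L^\pi-L^\circ+M,\qquad M=o_P(1).\tag{17}$$
Upward jumps of $\Delta$ and of the $\Delta_i$ are at most $2\kappa_n$.

While $\Delta>0$, the system under $\pi$ is nonempty, so $L^\pi$ is constant. Integrating (16) and (17) from the last time at which $\Delta\le0$ yields
$$\Delta(t)^+\le\theta\int_0^te\,ds+\omega TH+o_P(1).\tag{18}$$

For $t\le s_i$ we have $\Delta_i(t)\le\Delta(t)+\kappa_n$. Suppose $t>s_i$ and $\Delta_i(t)>0$. Let $r$ be the supremum of $s_i$ and of the times in $[s_i,t]$ at which either $\Delta_i\le0$ or LIFO starts serving a customer who arrived by $s_i$.

When LIFO starts such a service, no later arrival is waiting, so $O_i^\circ\ge X^\circ-\kappa_n$ at that time. In every case, therefore, $\Delta_i(r)\le\Delta(r)^++2\kappa_n$.

On $(r,t]$ we have $\Delta_i>0$, and $O_i^\circ$ decreases only through abandonment. Combining (16), (18) and Lemma 1 gives
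$$e(t)\le2\theta\int_0^te\,ds+2\omega TH+o_P(1).$$
By Gronwall's inequality, $\|e\|_T\le c\,\omega H+o_P(1)$, with $c$ independent of $\delta$.

Finally, let $\varepsilon=\|M\|_T+1/n$. The process $\tilde\Delta=\Delta-M$ is absolutely continuous and starts at zero. The process $L^\circ$ grows only when $X^\circ=0$, and then $\tilde\Delta>-\varepsilon$. The chain rule for $(\tilde\Delta+\varepsilon)^+$ in (17) gives
$$L^\circ(t)\le L^\pi(t)+\varepsilon+\int_0^t1_{\{\tilde\Delta>-\varepsilon\}}(a_N^\circ-a_N^\pi)\,ds .$$
On $\{\tilde\Delta>-\varepsilon\}$ we have $\Delta_N\ge-2\varepsilon-\kappa_n$. By (16), the integral is at most $c\,\omega H+o_P(1)$. Since $H$ is tight and $\omega\to0$ as $\delta\to0$, (15) follows. ∎

## Appendix E Proof of Theorem 9

Let $\nu_n=n-\sqrt n\,u_0$. Let $B\in(0,\infty]$ be a LIFO busy period, and put
$$G_n(t)=\sqrt n\,\mathbb P(B>t),\qquad b_n(\lambda)=\mathbb Ee^{-\lambda B}.$$
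Then $\Phi_n(\lambda):=\sqrt n(1-b_n(\lambda))=\lambda\hat G_n(\lambda)$. Idle and busy periods alternate independently, so
$$\mathbb E\int_0^\infty e^{-\lambda t}dL_n=\frac1{\lambda/\sqrt n+(\nu_n/n)\Phi_n(\lambda)}.\tag{19}$$

*Step 1: a tail bound.* The variable $B$ is stochastically smaller than the busy period $B^0$ without abandonment. Let $z=1-\mathbb Ee^{-\lambda B^0}$ and $w=(\lambda+\nu_nz)/n$. The Kendall–Takács equation [15] reads $z=1-\mathbb Ee^{-v_1w}$.

For large $n$ and $1\le\lambda\le n$, we have $z/2\le w\le3$. On this range $1-\mathbb Ee^{-v_1w}\le w-cw^2$ for some $c>0$. Hence
$$cz^2/4\le w-z\le\lambda/n+|u_0|z/\sqrt n,$$
so $z\le c\sqrt{\lambda/n}$. Taking $\lambda=1/t$ for $1/n\le t\le1$, and using trivial bounds elsewhere, gives
$$G_n(t)\le c\,(t\wedge1)^{-1/2}.\tag{20}$$
For independent copies $B_1,B_2$ of $B$, it follows that
$$\mathbb E[B\wedge1]\le c/\sqrt n,\qquad\mathbb E[B_1\wedge B_2\wedge1]\le c(\log n)/n.\tag{21}$$

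*Step 2: the busy-period identity.* Let $S=v_1/n$ be the first service time. Let $A$ customers arrive during it. List them from last to first, and let $r_j\le S$ be their ages at its end.

Customer $j$ is reached after all later arrivals have left. If still present, this customer starts a sub-busy period $B_j$, which is an independent copy of $B$. Thus $B=S+T_A$, where
$$T_0=0,\qquad T_j=T_{j-1}+I_jB_j,\qquad I_j=1_{\{d_j>r_j+T_{j-1}\}}.$$
Telescoping $1-e^{-\lambda B}$ and taking expectations gives
$$1-b_n=\mathbb E(1-e^{-\lambda S})+(1-b_n)\,\mathbb E\sum_{j\le A}e^{-\lambda(S+T_{j-1})}\bar F(r_j+T_{j-1}).$$

Fix $\lambda>0$ and put $k(s)=1-e^{-\lambda s}\bar F(s)$. This function is bounded and Lipschitz, and $k(0)=0$. Each summand above is $1-k(T_{j-1})+O(S)$. Since $\mathbb EA=1-u_0/\sqrt n$ and $\mathbb E[AS]=O(1/n)$, we obtain
$$\Phi_n(\lambda)\Big(u_0+\sqrt n\,\mathbb E\sum_{j\le A}k(T_{j-1})+o(1)\Big)=\lambda+o(1).\tag{22}$$

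*Step 3: linearization.* We have $|k(s+t)-k(s)-k(t)|\le c(s\wedge t\wedge1)$. By induction,
$$\Big|k(T_{j-1})-\sum_{l<j}I_lk(B_l)\Big|\le c\sum_{l'<l<j}B_{l'}\wedge B_l\wedge1 .$$
Let $\mathbb E'$ denote expectation given $S$, $A$ and the ages. The variables $I_l$ and $B_l$ are conditionally independent. By (21), $\mathbb E'[1-I_l]\le c(S+l/\sqrt n)$. Also, $k(s)\le c(s\wedge1)$ gives $\sqrt n\,\mathbb Ek(B)\le c$ and $\sqrt n\,\mathbb E'k(T_{j-1})\le cj$. Together these imply
$$\sqrt n\,\big|\mathbb E'k(T_{j-1})-(j-1)\mathbb Ek(B)\big|\le cj\min\{1,\ S+j(\log n)/\sqrt n\}.$$

Given $v_1$, the count $A$ is dominated by a Poisson variable with mean $2v_1$, which has finite unconditional second moment. By dominated convergence, the expected sum of these errors over $j\le A$ tends to zero. Since $\mathbb E[A(A-1)]/2\to\eta$, equation (22) becomes
$$\lambda\hat G_n(\lambda)\Big(u_0+\eta\int_0^\infty e^{-\lambda s}(\lambda\bar F+f)G_n\,ds+o(1)\Big)=\lambda+o(1).$$

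By (20) and Helly's theorem, every subsequence has a further subsequence along which $G_n\to G$ almost everywhere, with $G$ in the class specified in (i). Dominated convergence gives $\hat G\hat\rho=1/\lambda$, which is (5). This proves existence.

*Step 4: uniqueness.* Let $G$ be any solution in that class. Equation (6) holds for $\operatorname{Re}\lambda\ge1$. There $\operatorname{Re}\Phi\ge0$, and $D$ is bounded because $F(s)\le\bar hs$. Solving the quadratic (6) shows that
$$\Phi(\lambda)=\sqrt{\lambda/\eta}+O(1)\tag{23}$$
uniformly for large $|\lambda|$ in this half-plane. The other root is excluded because its real part is negative.

Let $G_1,G_2$ be two solutions and $\Delta=G_1-G_2$. Write $\|\cdot\|_{(\gamma)}$ for the norm of $L^2(e^{-2\gamma t}dt)$, with $\gamma$ large. By (23), $\hat\Delta(\lambda)=O(1/|\lambda|)$ on the line $\operatorname{Re}\lambda=\gamma$, so $\|\Delta\|_{(\gamma)}<\infty$. On the same line,
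$$\hat\rho_1-\hat\rho_2=-\frac{\lambda}{\Phi_1\Phi_2}\hat\Delta=-\big(\eta+O(\gamma^{-1/2})\big)\hat\Delta .$$
On the other hand, $\rho_1-\rho_2=\eta(\bar F\Delta+\int_0^\cdot f\Delta\,ds)$. Young's inequality and Plancherel's theorem give
$$(1-\bar h/\gamma)\|\Delta\|_{(\gamma)}\le\Big\|(1+\bar F)\Delta+\int_0^\cdot f\Delta\,ds\Big\|_{(\gamma)}\le c\gamma^{-1/2}\|\Delta\|_{(\gamma)} .$$
For large $\gamma$ this forces $\Delta=0$, proving (i).

Consequently, $\Phi_n\to\Phi$ along the full sequence, and (19) converges to $1/\Phi(\lambda)=\hat\rho(\lambda)$. Taking $\lambda=\alpha$ gives the limit of $J_n$. The continuity theorem for Laplace transforms gives the limit of $\mathbb EL_n(t)$. This proves (ii).

*Step 5: recovery of $F$.* The function $\hat\rho$ determines $\rho$, and it determines $\Pi$ through $\Phi=1/\hat\rho$. By (5), $d\rho=-\eta\bar F\,d\Pi$ on $(0,\infty)$. Since $\bar F$ is continuous, it is determined on the support of $\Pi$. It remains to show that this support contains $(0,\infty)$.

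By (23), $\Pi$ has infinite mass, so its support accumulates at zero. Suppose that $(a,b)$ is a maximal open interval without $\Pi$-mass. Then $a>0$ lies in the support, and $G$ and $\rho$ equal constants $G_0$ and $\rho_0$ on $(a,b)$. On $(0,b)$,
$$G(t)=G_0+\Pi(t,a],\qquad\rho(t)=\rho_0+\eta\int_{(t,a]}\bar F\,d\Pi .$$
Substituting into (5) shows that
$$t\longmapsto\iint_{(0,a]^2}(r+s-t)^+\,\bar F(s)\,\Pi(dr)\,\Pi(ds)$$
is affine on $(a,b)$. This requires the set $\{(r,s)\in(0,a]^2:r+s\in(a,b)\}$ to have no mass. But this set has positive mass, as we see by taking $r$ near $a$ and $s$ near a small positive point of the support. The contradiction proves (iii). ∎

## References

[1] B. Xie and H. Yin. Arrival-intensity control for a single-server queue in heavy traffic. arXiv:2212.05674.

[2] C. Lee and A. Weerasinghe. Convergence of a queueing system in heavy traffic with general patience-time distributions. *Stochastic Process. Appl.* 121 (2011).

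[3] A. R. Ward and P. W. Glynn. A diffusion approximation for a GI/GI/1 queue with balking or reneging. *Queueing Syst.* 50 (2005).

[4] J. G. Dai and S. He. Customer abandonment in many-server queues. *Math. Oper. Res.* 35 (2010).

[5] J. E. Reed and A. R. Ward. Approximating the GI/GI/1+GI queue with a nonlinear drift diffusion: hazard rate scaling in heavy traffic. *Math. Oper. Res.* 33 (2008).

[6] J. Kim and A. R. Ward. Dynamic scheduling of a GI/GI/1+GI queue with multiple customer classes. *Queueing Syst.* 75 (2013).

[7] J. Kim, R. S. Randhawa and A. R. Ward. Dynamic scheduling in a many-server, multiclass system: the role of customer impatience in large systems. *Manuf. Serv. Oper. Manag.* 20 (2018).

[8] A. Bassamboo and R. S. Randhawa. Scheduling homogeneous impatient customers. *Management Sci.* 62 (2016), 2129–2147.

[9] A. Bassamboo, R. S. Randhawa and C. Wu. Optimally scheduling heterogeneous impatient customers. *Manuf. Serv. Oper. Manag.* 25 (2023).

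[10] Z.-X. Zhao, S. S. Panwar and D. Towsley. Queueing performance with impatient customers. *Proc. IEEE INFOCOM* (1991).

[11] V. Limic. On the behavior of LIFO preemptive resume queues in heavy traffic. *Electron. Commun. Probab.* 5 (2000).

[12] D. Goldsztajn, F. Paganini and A. Ferragut. Measure-valued fluid limits for partial service queues with correlated patience and service times. arXiv:2608.23756.

[13] W.-Y. Loh. A new generalization of the class of NBU distributions. *IEEE Trans. Reliab.* R-33 (1984).

[14] A. Budhiraja and A. P. Ghosh. Diffusion approximations for controlled stochastic networks: an asymptotic bound for the value function. *Ann. Appl. Probab.* 16 (2006).

[15] L. Takács. *Introduction to the Theory of Queues.* Oxford University Press, 1962.

[16] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
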